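# Budget Bounds for Bayesian Optimization of High-dimensional Polynomials with Cost-varying Variable Subsets

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Bayesian optimization with cost-varying variable subsets* (BOCVS), a learner pays $c_i$ to set the $s_i$ variables of control set $i$, and the other variables are random. We ask what budget is needed to reach a small fixed accuracy as the dimension $d$ grows. The random variables are centered, and the objective lies in the unit RKHS ball of a multilinear kernel of fixed degree $r\ge3$. For any $m$ control sets and any costs, we prove that every algorithm needs, up to a factor $\mathcal O(\log^r(md))$, a budget of

$$\min\Big\{d^{r+1}\min_i c_i,\ \ d^{2r}\Big(\min_i\frac{c_i}{s_i^{r-1}}\Big)^{\frac r{r+1}}\Big(\min_i\frac{c_i}{s_i^{2r}}\Big)^{\frac1{r+1}}\Big\}.$$

Under a covering condition on the control sets, this budget suffices up to $d^{o(1)}$ for the rank-one functions used in the lower bound, whatever the costs. It suffices for the entire ball when the sets also have equal sizes and costs. In that case, polynomially many sets of size at most $d^{1-1/r}$ are no more useful than the empty set, up to logarithms. On the rank-one functions, combining cheap and expensive sets can be polynomially better than using either kind alone.

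## 1 Introduction

*Bayesian optimization* (BO) searches for the maximizer of an unknown function using few noisy evaluations. When the function has many inputs, fixing all of them can be the main expense of an experiment. A laboratory may regulate some ingredients of a culture medium and let the others fluctuate, or a factory may calibrate only some of its stations. Tay et al. [18] modeled such choices as BOCVS. They gave a no-regret algorithm, UCB-CVS, and argued that cheap control sets should be used to explore and expensive ones to exploit.

Their analysis gives only upper bounds, so it does not say how much a cheap control set can save. It also leaves open how the value of a control set depends on its size. Even for polynomials of degree $r$, these questions have a wide range of possible answers. Inserting the standard information gain estimate $\gamma_T=\mathcal O(d^r\log T)$ into [18, Theorem 4.1] guarantees a fixed accuracy after $\widetilde{\mathcal O}(d^{2r})$ fully controlled queries. For low-rank polynomials, about $d^r$ such queries are known to suffice [8, 14].

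This paper studies these questions for a multilinear kernel of fixed degree $r\ge3$, centered random variables, and fixed accuracy. Its contributions are as follows:

- We prove a lower bound on the budget for arbitrary control sets and costs (Theorem 4.1). If the full control set is available, the cost-varying regret is linear in the amount spent until this budget is reached.
- We give an algorithm for the entire RKHS ball, with no rank assumption (Theorem 4.2). It matches the lower bound up to $d^{o(1)}$ in two settings (Sec. 5). The first has polynomially many sets of equal size and cost that satisfy a covering condition. The second has a full control set, and no set costs much less than it per variable.
- Under the covering condition, we attain the lower bound's formula for *all* costs on the rank-one class used to prove it (Theorem 4.3). For $r=3$, this gives an example in which cheap sets alone or the full set alone need a budget of $d^{4+o(1)}$, while the two together need $d^{15/4+o(1)}$.

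For general costs on the entire ball, a gap between our bounds remains (Appendix B).

## 2 Related Work

The work of [6] introduced partially specified queries, [18] added costs, and [7] allowed the costs to be unknown. Budgeted causal bandits [12] also trade observation against intervention, but for a finite list of interventions. Lower bounds for kernel bandits [10, 15] concern learners that control every variable. The same is true of the closest high-dimensional results. The work of [8] obtains the dimension dependence $d^r$ for orthogonally decomposable low-rank polynomials on the Euclidean ball, and [9] treats the rank-one quadratic case. The work of [14] shows that $\langle\theta,x\rangle^r$ requires $\widetilde\Theta(d^r)$ queries to optimize, whereas a UCB algorithm can need about $d^{r+1}$. Uniform estimation of low-degree polynomials on the hypercube is studied in [19]. To our knowledge, neither the dependence on the number of controlled variables nor the gain from combining sizes has been determined before.

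Several of our tools have earlier sources. The lower bound combines the second moment method for spiked tensors [11, 13] with truncated likelihood ratios for adaptive queries [16]. The new step is to condition two copies of the unknown vector to agree on a control set, and to match the resulting loss with a size-dependent truncation. The upper bounds use one-point gradient estimates [3], the noisy power method [5, 8], robust mean estimation as in [1], and the idea of reducing dense optimization problems to few dimensions by sampling [2, 4].

## 3 BOCVS and Polynomial Kernels

Let $\mathcal X=[-1,1]^d$. The learner has control sets $\mathcal I_1,\dots,\mathcal I_m\subseteq[d]$ with costs $0<c_1\le\dots\le c_m$ and sizes $s_i:=\max\{|\mathcal I_i|,1\}$. In iteration $t$ it picks $i_t$, pays $c_{i_t}$, and sets the variables in $\mathcal I_{i_t}$. Every other variable $\ell$ is drawn independently from a known distribution $\mathcal P_\ell$ on $[-1,1]$ with mean $0$ and variance $v>0$. The learner sees the complete query $x_t$ and $y_t=f(x_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussians. It may spend at most $C$ in total.

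Fix $r\ge3$, write $x_S:=\prod_{\ell\in S}x_\ell$, and let

$$k(x,x'):=\frac1{r+1}\sum_{|S|\le r}d^{-|S|}x_Sx'_S .$$

Then $k\le1$. The unit ball $\mathcal F$ of its *reproducing kernel Hilbert space* (RKHS) consists of the functions $f=\sum_{|S|\le r}a_Sx_S$ with $(r+1)\sum_S d^{|S|}a_S^2\le1$. They are bounded by $1$ and attain their maxima at vertices of $\mathcal X$.

Let $u_t$ be the vector of values set in iteration $t$, extended by zeros. By multilinearity, the expected value of that play is $f(u_t)$. When $[d]$ is a control set, the cost-varying regret of [18] is therefore

$$R_T=\sum_{t\le T}c_{i_t}\big(\max f-f(u_t)\big).$$

For $\mathcal G\subseteq\mathcal F$, let $C^*(\mathcal G,\epsilon)$ be the infimum of the budgets with which some learner, for every $f\in\mathcal G$, outputs $\hat x\in\mathcal X$ with $f(\hat x)\ge\max f-\epsilon$ with probability at least $2/3$.

Our hard functions have rank one. Fix disjoint *blocks* $V_1,\dots,V_r\subseteq[d]$ of size $p:=\lfloor d/r\rfloor$. Write $\langle\cdot,\cdot\rangle_V$ for the inner product restricted to $V$, and let $a:=((r+1)(2r)^r)^{-1/2}$. The class $\mathcal F_\times$ consists of

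$$f_w(x):=a\,p^{-r}\prod_{j=1}^r\langle w,x\rangle_{V_j},\qquad w\in\{\pm1\}^d .$$

The squared norm of $f_w$ is $(r+1)a^2(d/p)^r\le1$, so $\mathcal F_\times\subseteq\mathcal F$. Also, $\max f_w=a$.

Throughout, $d\to\infty$ with $r,v,\epsilon,\delta$ fixed. Hidden constants may depend on these four parameters, but not on the control sets or costs. The notation $\widetilde{\mathcal O}$, $\lesssim$, $\gtrsim$ also hides powers of $\log d$.

## 4 The Budget Needed for BOCVS

The costs enter through $c_1$ and two ratios:

$$P:=\min_i\frac{c_i}{s_i^{r-1}},\qquad Q:=\min_i\frac{c_i}{s_i^{2r}},\qquad \Lambda:=\min\Big\{c_1d^{r+1},\ d^{2r}P^{\frac r{r+1}}Q^{\frac1{r+1}}\Big\}.$$

Let $s$ and $s'$ be the sizes of control sets attaining $P$ and $Q$. Then $Q\le P/s^{r+1}$ and $P\le Qs'^{\,r+1}$. Hence $h:=(P/Q)^{1/(r+1)}$ satisfies

$$1\le s\le h\le s'\le d,\qquad P^{\frac r{r+1}}Q^{\frac1{r+1}}=P/h=Qh^r. \tag{1}$$

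### 4.1 Lower and Upper Bounds

Our first result holds for every collection of control sets.

**Theorem 4.1.** *There is $\kappa_0>0$, depending only on $r$, with the following property. Suppose that either*

*(a) $C\le\kappa_0\Lambda/\log^r(md)$, or*

*(b) $C\le\kappa_0\min\{c_1d^{r+1},d^{2r-1}P\}/\log^rd$.*

*Run any learner with budget $C$ on $f_w$, with $w$ uniformly random. With probability $1-o(1)$, we have $|f_w(\hat x)|<a/2$ and $|f_w(u_t)|<a/2$ in every iteration.*

Both right-hand sides are thus lower bounds on $C^*(\mathcal F_\times,\epsilon)\le C^*(\mathcal F,\epsilon)$ for $\epsilon\le a/2$ and large $d$. If $[d]$ is a control set, the same event gives $R_T\ge\frac a2\sum_tc_{i_t}$. Part (b) has no dependence on $m$ and covers the case in which all $2^d$ subsets are available.

The proof stops the learner as soon as a control partial query correlates unusually well with $w$. It then shows that the stopped experiment reveals too little about $w$ on any one control set to make that event likely. All proofs are in Appendix A.

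Sizes alone cannot give matching upper bounds, since the control sets might all miss the relevant variables. We therefore use a covering condition. Call control set $i$ *modular* if $[d]$ has a partition into $N\le2rd/s_i$ nonempty *cells*, with sizes differing by at most one, such that every union of at most $r$ cells lies in a control set of cost at most $c_i$. The full set is modular, with $N=1$. Call the collection modular if all its sets with $s_i\ge\sqrt d$ are.

**Theorem 4.2.** *Let $\epsilon,\delta>0$.*

*(a) For every collection, $C^*(\mathcal F,\epsilon)=\mathcal O(c_1d^{r+1})$.*

*(b) For every modular control set $i$, $C^*(\mathcal F,\epsilon)=\mathcal O(c_id^{2r+\delta}/s_i^r)$.*

Part (a) is a standard uniform estimation argument. Part (b) contracts the top-degree coefficient tensor with random vectors, each supported on one cell, and runs a clipped power method on the resulting matrices. This finds a small subspace that nearly determines the top-degree part of $f$ on the cube.

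If one control set attains both $P$ and $Q$, the second term of $\Lambda$ is $c_id^{2r}/s_i^r$, as in part (b). Otherwise $\Lambda$ can be smaller than every bound in Theorem 4.2. The next result shows that the smaller value is the correct one for $\mathcal F_\times$.

**Theorem 4.3.** *For all $\epsilon,\delta>0$, every modular collection, and all costs, $C^*(\mathcal F_\times,\epsilon)=\mathcal O(d^\delta\Lambda)$.*

The algorithm alternates between the sizes $s$ and $s'$. The random variables in small-set plays yield very noisy gradient estimates. A large set is then used to play these estimates as queries. The responses reveal which small partial queries were well aligned with $w$, so the next small-set plays are more informative.

### 4.2 Practical Considerations

Modularity needs only polynomially many control sets. For a size $s\ge2r$, take $N=\lceil d/\lfloor s/r\rfloor\rceil\le2rd/s$ balanced cells and pad each union of $r$ cells to size $s$. Thus any costs that depend only on size can be realized by a modular collection with $m=\mathcal O(d^{r+1})$. Our algorithms are meant to establish budgets. We do not claim that they are computationally efficient.

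## 5 Examples and Discussion

Fix $0<\epsilon\le a/2$. The theorems have the following consequences.

**(1) Control becomes useful only above size $d^{1-1/r}$.** Take a modular collection of polynomially many sets, all of size $s$ and cost $1$. Theorems 4.1(a) and 4.2 give

$$C^*(\mathcal F,\epsilon)=d^{o(1)}\min\{d^{r+1},\ d^{2r}/s^r\}.$$

For $s\le d^{1-1/r}$, this is the budget of a learner that controls nothing. Above that size it decreases as $s^{-r}$, reaching $d^r$ at full control.

**(2) Under per-variable pricing, the cheapest set or the full set is enough.** Suppose that $\mathcal I_m=[d]$ and $c_i\ge c_m|\mathcal I_i|/(2d)$ for all $i$. This holds whenever cost is a nondecreasing subadditive function of size. Then $d^{2r-1}c_i/s_i^{r-1}$ is at least $c_md^r/2$ for a nonempty set and at least $c_1d^{r+1}$ for the empty set. Theorems 4.1(b) and 4.2 give, for any $m$,

$$C^*(\mathcal F,\epsilon)=d^{o(1)}\min\{c_1d^{r+1},\ c_md^r\}.$$

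Cheap sets therefore improve the exponent only when they are more than $d$ times cheaper than the full set.

**(3) Cheap and expensive sets can be complements.** Take a modular collection of polynomially many sets of size $\lceil d^{1-1/r}\rceil$ and cost $1$, and add the full set at cost $d$. On $\mathcal F_\times$, either kind alone needs a budget of $d^{r+1+o(1)}$. Together they have $P=\Theta(d^{-(r-1)^2/r})$ and $Q=d^{1-2r}$, so

$$C^*(\mathcal F_\times,\epsilon)=d^{\,r+1-\frac1{r+1}+o(1)}.$$

This confirms the proposal of [18] to combine control sets, and gives the exact exponent of the gain.

**(4) The lower bound holds for every variance and extends to the squared exponential kernel.** Theorem 4.1 is uniform in $v$, so the benefit of larger variance suggested by [18, Theorem 4.4] cannot take a learner below it.

Now consider the kernel $\exp(-\|x-x'\|^2/(2d))$ and let $\phi(x):=e^{-\|x\|^2/(2d)}$. The functions $d^{-|S|/2}x_S\,\phi(x)$ are orthonormal in its RKHS [17], so $\phi f_w$ has norm at most $1$. An observation of $\phi f_w$ can be simulated from one of $f_w$ by multiplying by $\phi(x_t)$ and adding independent $\mathcal N(0,1-\phi(x_t)^2)$ noise. Since $\max\phi f_w\ge ae^{-1/2}>0.6a$, both budget lower bounds hold for this kernel at accuracy $a/10$, for every fixed $r\ge3$.

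## 6 Conclusion

This paper gives a closed-form lower bound on the budget for BOCVS with high-dimensional polynomial objectives. For polynomial-size modular collections, its exponent is exact on a rank-one class for all costs. It is exact on the entire RKHS ball in settings (1) and (2) of Sec. 5. The main remaining question is whether the gain from combining sizes extends to the entire ball.

## References

[1] R. Camilleri, J. Katz-Samuels, and K. Jamieson. High-dimensional experimental design and kernel bandits. In *Proc. ICML*, 2021.

[2] W. Fernandez de la Vega, M. Karpinski, R. Kannan, and S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. In *Proc. STOC*, 2005.

[3] A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In *Proc. SODA*, 2005.

[4] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

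[5] M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. In *Proc. NIPS*, 2014.

[6] S. Hayashi, J. Honda, and H. Kashima. Bayesian optimization with partially specified queries. *Machine Learning*, 111, 2022.

[7] V. V. Hoang, Q. A. H. Nguyen, and H. T. Tran. Bayesian optimization for unknown cost-varying variable subsets with no-regret costs. arXiv:2412.15863, 2024.

[8] B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. In *Proc. NeurIPS*, 2021.

[9] T. Lattimore and B. Hao. Bandit phase retrieval. In *Proc. NeurIPS*, 2021.

[10] C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

[11] A. Montanari, D. Reichman, and O. Zeitouni. On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. In *Proc. NIPS*, 2015.

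[12] V. Nair, V. Patil, and G. Sinha. Budgeted and non-budgeted causal bandits. In *Proc. AISTATS*, 2021.

[13] A. Perry, A. Wein, and A. Bandeira. Statistical limits of spiked tensor models. *Ann. Inst. H. Poincaré Probab. Statist.*, 56, 2020.

[14] N. Rajaraman, Y. Han, J. Jiao, and K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025, 2023.

[15] J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. In *Proc. COLT*, 2017.

[16] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *Proc. STOC*, 2018.

[17] I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*, 52, 2006.

[18] S. S. Tay, C. S. Foo, D. Urano, R. Leong, and B. K. H. Low. Bayesian optimization with cost-varying variable subsets. In *Proc. NeurIPS*, 2023.

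[19] J. van Doornmalen, M. Molina, V. Verdugo, and J. Verschae. Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319, 2026.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proofs

### A.1 Proof of Theorem 4.1

In case (a), take $h$ from (1) and $L:=5\log(md^{r+2})$. In case (b), take $h:=d$ and $L:=5\log(d^{r+2})$, and note that $Qd^r\ge P/d$. In both cases,

$$C\le\kappa L^{-r}\min\{c_1d^{r+1},\ d^{2r}P/h,\ d^{2r}Qh^r\},$$

where $\kappa\le1$ can be made as small as needed by the choice of $\kappa_0$. There are at most $n:=\lfloor\kappa d^{r+1}\rfloor$ iterations. We pad the run to length $n$ with idle iterations, which contribute nothing to the sums and products below.

Set $\alpha_t:=Ls_{i_t}\max\{1,s_{i_t}/h\}$. Checking the cases $s_{i_t}\le h$ and $s_{i_t}>h$ gives

$$\alpha_t^{r-1}\max\{h,\alpha_t\}\le L^r\max\Big\{hs_{i_t}^{r-1},\frac{s_{i_t}^{2r}}{h^r}\Big\}\le L^rc_{i_t}\max\Big\{\frac hP,\frac1{Qh^r}\Big\}.$$

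Every run therefore satisfies

$$\sum_t\alpha_t^r\le\kappa d^{2r},\qquad\sum_t\alpha_t^{r-1}\le\kappa d^{2r}/h. \tag{2}$$

Let $\mathcal H_t$ be generated by the learner's random seed and the first $t$ iterations. Then $u_t$ and $\alpha_t$ are $\mathcal H_{t-1}$-measurable. Let $\tau(w)$ be the first $t$ with $\langle w,u_t\rangle_{V_j}^2>\alpha_t$ for some $j$, or $\infty$ if there is none.

**Lemma A.1.** *Suppose that $\kappa$ is small enough in terms of $r$. Let $t\le n$, and let $J$ be a fixed subset of one block. If $\mathcal B\subseteq\{\pm1\}^J$ is $\mathcal H_t$-measurable and always has uniform measure at most $\pi$, then*

$$\Pr(\tau(w)>t,\ w_J\in\mathcal B)\le\big(2\pi\,e^{|J|/(16h)}\big)^{1/2}.$$

*Proof.* Let $\mathbb E_0$ denote expectation when $f=0$. Define

$$\ell_t(w):=e^{y_tf_w(x_t)-f_w(x_t)^2/2},\qquad Z_t(w):=\mathbb 1[\tau(w)>t]\prod_{t'\le t}\ell_{t'}(w).$$

By change of measure and the Cauchy–Schwarz inequality, the probability in question is

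$$\mathbb E_0\mathbb E_{w_J}\big[\mathbb 1[w_J\in\mathcal B]\;\mathbb E_w[Z_t(w)\mid w_J]\big]\le\big(\pi\;\mathbb E_{w,w'}\mathbb E_0[Z_t(w)Z_t(w')]\big)^{1/2}. \tag{3}$$

Here $w$ and $w'$ are uniform, equal on $J$, and independent elsewhere.

Fix $w,w'$ and put $\rho:=\max_j|\langle w,w'\rangle_{V_j\setminus J}|$. Consider any iteration $t<\min\{\tau(w),\tau(w')\}$ and condition on $\mathcal H_{t-1}$. Integrating over $y_t$, and using $e^z\le1+z+z^2$ for $|z|\le1$, gives

$$\mathbb E_0[\ell_t(w)\ell_t(w')\mid\mathcal H_{t-1}]=\mathbb E\,e^{f_wf_{w'}}\le1+\mathbb E[f_wf_{w'}]+\tfrac12\mathbb E[f_w^4+f_{w'}^4].$$

The functions on the right are evaluated at $x_t$, and the expectations factor over the blocks. In block $j$,

$$\big|\mathbb E\langle w,x_t\rangle_{V_j}\langle w',x_t\rangle_{V_j}\big|=\big|\langle w,u_t\rangle_{V_j}\langle w',u_t\rangle_{V_j}+v\langle w,w'\rangle_{V_j\setminus\mathcal I_{i_t}}\big|\le2\alpha_t+|\langle w,w'\rangle_{V_j}|,$$

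because $|\mathcal I_{i_t}|\le\alpha_t$. The last overlap is at most $\rho+|J|$ in the block containing $J$, and at most $\rho$ in the others.

Since $\langle w,u_t\rangle_{V_j}^2\le\min\{\alpha_t,p^2\}$, we also have

$$\mathbb E\langle w,x_t\rangle_{V_j}^4\le8(\alpha_tp^2+3p^2)\le32\alpha_tp^2.$$

So $\mathbb Ef_w^4\le32^rp^{-2r}\alpha_t^r$, and the same holds for $w'$. For a constant $K$ depending only on $r$, it follows that

$$\mathbb E_0[\ell_t(w)\ell_t(w')\mid\mathcal H_{t-1}]\le e^{b_t},\qquad b_t:=Kd^{-2r}\big(\alpha_t^r+|J|\alpha_t^{r-1}+\rho^r+|J|\rho^{r-1}\big).$$

Thus $Z_t(w)Z_t(w')\exp(-\sum_{t'\le t}b_{t'})$ is a supermartingale under $f=0$, starting at $1$.

Because $r\ge3$ and $\rho,|J|\le d$, we have $\rho^r+|J|\rho^{r-1}\le2d^{r-2}\rho^2$. Together with (2) and $n\le\kappa d^{r+1}$, this bounds $\sum b_t$ on every run and yields

$$\mathbb E_0[Z_t(w)Z_t(w')]\le\exp\big(K\kappa(1+|J|/h+2\rho^2/d)\big).$$

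The $r$ overlaps that define $\rho$ are independent sums of at most $d$ random signs. Their even moments are at most those of $\mathcal N(0,d)$, so $\mathbb Ee^{2K\kappa\rho^2/d}\le(1-4K\kappa)^{-r/2}$. For small $\kappa$, the second moment in (3) is therefore at most $2e^{|J|/(16h)}$. ∎

We first bound $\Pr(\tau(w)\le n)$.

In case (a), fix $t,i,j$. Put $J:=\mathcal I_i\cap V_j$ and $\mu:=\max\{1,s_i/h\}$. Let $\mathcal B:=\{w_J:\langle w,u_t\rangle_J^2>\alpha_t\}$ if $i_t=i$, and $\mathcal B:=\emptyset$ otherwise. By Hoeffding's inequality we may take $\pi=2e^{-L\mu/2}$. Lemma A.1 at time $t-1$ gives probability at most $2e^{\mu/32-L\mu/4}\le2e^{-L/5}$. Summing over $t,i,j$,

$$\Pr(\tau(w)\le n)\le2nmre^{-L/5}\le2r/d.$$

In case (b), use $J:=V_j$ and the same set $\mathcal B$ without the restriction $i_t=i$. Now $|J|\le h$ and $\pi=2e^{-L/2}$. No sum over $i$ is needed, and the bound is again $2r/d$.

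Finally, take $J:=V_1$. Let $\mathcal B$ contain those $w_J$ with $|\langle w,u\rangle_{V_1}|\ge p/2$ for some $u\in\{u_1,\dots,u_n,\hat x\}$. We may take $\pi=2(n+1)e^{-p/8}$. Since $h\ge1$, Lemma A.1 gives

$$\Pr(\tau(w)>n,\ w_J\in\mathcal B)\le2\sqrt{n+1}\,e^{-p/32}=o(1).$$

Outside these two events, every such $u$ satisfies $|f_w(u)|\le a|\langle w,u\rangle_{V_1}|/p<a/2$. ∎

### A.2 Proof of Theorem 4.2

Write $f=f_0+\dots+f_r$ for the decomposition into homogeneous parts. For (a), apply Lemma A.5 to each part on all $2^d$ vertices, and output a vertex with the largest estimated total.

The remaining proofs use the following conventions. An event is *negligible* if its probability is $d^{-\omega(1)}$. We discard polynomially many negligible events without comment. An estimation error $\eta$ has *level* $\varsigma$ if, given the history before the plays that produce it, each fixed $\theta$ satisfies $|\langle\theta,\eta\rangle|\le\varsigma\|\theta\|$ outside a negligible event. Applying this row by row gives $\|\eta\|_\infty\le\varsigma$ and $\|M\eta\|\le\varsigma\|M\|_F$ for a fixed $d\times d$ matrix $M$.

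For (b), let $E_1,\dots,E_N$ be the cells, so that $|E_k|\le2d/N$. All plays below cost at most $c_i$. Put $\bar x:=x/\sqrt d$ and write $f_r(x)=\mathsf A(\bar x,\dots,\bar x)$. The symmetric tensor $\mathsf A$ has the entry $d^{r/2}a_S/r!$ at each ordering of an $r$-set $S$, and zeros elsewhere. Hence $\|\mathsf A\|_F\le1$. Define $\nu(z):=\sum_k\|z_{E_k}\|_\infty$.

**Lemma A.2.** *Given $z^2,\dots,z^r\in\mathbb R^d$, the vector $\mathsf A(\cdot,z^2,\dots,z^r)$ can be estimated with error of level $\varsigma$ using $\widetilde{\mathcal O}\big(1+d^r\varsigma^{-2}\prod_j\nu(z^j)^2\big)$ plays.*

*Proof.* We may assume that every $z^j\ne0$. Independently for each $j$, draw a cell $E$ with probability $\|z^j_E\|_\infty/\nu(z^j)$ and set $u^j:=z^j_E/\|z^j_E\|_\infty$. Then $\mathbb Eu^j=z^j/\nu(z^j)$. Draw random signs $\sigma_j$ and put $u:=\frac1{2r}\sum_j\sigma_ju^j$.

Choose a control set containing the drawn cells and play $x=u+X'$. Here $X'_\ell=X_\ell/2$ on controlled coordinates and $X'_\ell=X_\ell$ on the others, with independent $X_\ell\sim\mathcal P_\ell$. Let $\zeta_\ell:=X'_\ell/\mathrm{Var}(X'_\ell)$. Multilinearity gives $\mathbb E[y\zeta\mid\text{cells, signs}]=\nabla f(u)$.

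Multiplying by $\sigma_2\cdots\sigma_r$ and averaging over the signs removes the parts of $f$ of degree below $r$. What remains is

$$\mathbb E[\sigma_2\cdots\sigma_r\,y\zeta]=\frac{r!\;\mathsf A(\cdot,z^2,\dots,z^r)}{(2r)^{r-1}d^{r/2}\prod_j\nu(z^j)}.$$

For unit $\theta$, both $y$ and $\langle\theta,\zeta\rangle$ have sub-Gaussian norm $\mathcal O(1)$. Rescale, average over independent plays, and apply Lemma A.4. ∎

Fix an integer $H\ge2$ such that $\beta:=1/(2H)$ satisfies $6\beta<\delta$.

**Lemma A.3.** *Let $\nu(z^j)=\sqrt N$ for $j=3,\dots,r$, and let $M:=\mathsf A(\cdot,\cdot,z^3,\dots,z^r)$. Using $\widetilde{\mathcal O}((dN)^rd^{6\beta})$ plays, one can find a subspace $W$ of dimension $\mathcal O(d^{2\beta})$ with the following property. If $\|M\|_F\le F$ for a constant $F\ge1$, then outside a negligible event,*

$$|u^\top Mu'|\le2F\|\Pi_Wu\|+o(1)\quad\text{whenever }\|u\|_\infty,\|u'\|_\infty\le2/\sqrt d,$$

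*where $\Pi_W$ is the orthogonal projection onto $W$.*

*Proof.* **The procedure.** Maintain a set $D$ of deleted coordinates, initially empty. Let $\Pi$ set the coordinates in $D$ to zero, and put $M_D:=\Pi M\Pi$ and $\tau_l:=d^{-l\beta}$.

A *run* starts from a vector $g_0$ of random signs outside $D$ and zeros on $D$. For $l=1,\dots,H$, it uses Lemma A.2 to obtain

$$\tilde g_l=M_Dg_{l-1}+\Pi\eta_l,\qquad\eta_l\text{ of level }\tau_{l+1}.$$

If $l<H$, it *flags* the entries of $\tilde g_l$ that exceed $\tau_l$ in absolute value and sets them to zero. This gives $g_l=\tilde g_l-e_l$. At the last step, $g_H:=\tilde g_H$ and $e_H:=0$. Since $\nu(g_{l-1})\le N\tau_{l-1}$, each step uses $\widetilde{\mathcal O}((dN)^rd^{4\beta})$ plays.

Perform $q:=\lceil d^\beta\rceil$ epochs of $q$ runs each. After each epoch, add its flagged coordinates to $D$. Let $W$ be the span of all the vectors $g_H$.

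**Few coordinates are deleted.** Let $M_\ell$ be row $\ell$ of $M$. We claim that

$$|(M_Dg_{l-1})_\ell|\le\lambda_l\|M_\ell\|\quad\text{for all }\ell,\qquad\text{where }\lambda_1:=\log^2d,\ \ \lambda_{l+1}:=3F\lambda_l+1. \tag{4}$$

For $l=1$ this follows from Hoeffding's inequality. Suppose that it holds for some $l<H$. At a flagged coordinate the noise is at most $\tau_{l+1}\le\tau_l/2$, so

$$\lambda_l\|M_\ell\|\ge\tau_l/2,\qquad|e_{l,\ell}|\le2\lambda_l\|M_\ell\|. \tag{5}$$

Hence $\|M_Dg_{l-1}-e_l\|\le3F\lambda_l$. Combining this with the level of $\eta_l$ proves (4) for $l+1$.

By (5), every flagged row has norm $\gtrsim\tau_{H-1}=d^{\beta-1/2}$. Therefore $|D|\lesssim d^{1-2\beta}$ throughout, and $|D|=o(d)$.

**Some epoch is nearly unaffected by clipping.** Different epochs flag disjoint sets of coordinates. So in some epoch the flagged rows have total squared norm at most $F^2/q$. From now on, $D$ denotes the deleted set during that epoch. By (5), each of its runs has $\|e_l\|\lesssim d^{-\beta/2}$.

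Moreover, $\|M_D^{H-l}\Pi\eta_l\|\le F^H\tau_{l+1}$ for $l<H$, and $\|\eta_H\|\le\sqrt d\,\tau_{H+1}=d^{-\beta}$. Unrolling the recursion gives

$$\|g_H-M_D^Hg_0\|\lesssim d^{-\beta/2}.$$

Let $\theta$ be a member of an orthonormal eigenbasis of $M_D$, with eigenvalue $\mu$ satisfying $|\mu|\ge1/\log d$. There are at most $F^2\log^2d$ such vectors, and each vanishes on $D$. Thus $\mathbb E[\langle\theta,g_0\rangle M_D^Hg_0]=\mu^H\theta$.

Apply Lemma A.4 to each row of $M_D^H$. It shows that the average of $\langle\theta,g_0\rangle M_D^Hg_0$ over the $q$ runs is within $\widetilde{\mathcal O}(q^{-1/2})$ of its mean. This holds in all epochs simultaneously, and hence in the chosen one. Therefore

$$\Big\|\frac1q\sum_{\text{runs}}\langle\theta,g_0\rangle g_H-\mu^H\theta\Big\|\lesssim d^{-\beta/2}.$$

Every such $\theta$ is then within $\widetilde{\mathcal O}(d^{-\beta/2})$ of $W$. It follows that $\|(I-\Pi_W)M_D\|_{\mathrm{op}}=o(1)$, which proves the stated inequality for $M_D$. Finally, $|u^\top(M-M_D)u'|\le8F\sqrt{|D|/d}=o(1)$. ∎

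**Reducing the tensor to matrices.** Let $z$ be $\sqrt N$ times a vector of random signs on a uniformly random cell. Then $\mathbb Ezz^\top=I$ and $\nu(z)=\sqrt N$. For $x\in\mathcal X$ and any matrix $B$, the fourth moment bound for random signs gives

$$\mathbb E\big[\langle z,\bar x\rangle^2\|Bz\|^2\big]\le\frac1N\sum_k3N^2\|\bar x_{E_k}\|^2\|B_{\cdot,E_k}\|_F^2\le6\|B\|_F^2. \tag{6}$$

Form $M$ from independent copies $z^3,\dots,z^r$ of $z$. For $x^3,\dots,x^r\in\mathcal X$, put $Y:=\prod_{j\ge3}\langle z^j,\bar x^j\rangle$. Then

$$\mathbb E[YM]=\mathsf A(\cdot,\cdot,\bar x^3,\dots,\bar x^r),\qquad\mathbb EY^2\le1,\qquad\mathbb E\|M\|_F^2\le1,\qquad\mathbb E\|YM\|_F^2\le6^r.$$

The last bound applies (6) to one argument at a time.

Let $\Gamma$ be the set of all the matrices $\mathsf A(\cdot,\cdot,\bar x^3,\dots,\bar x^r)$. It lies in the image of a unit ball under a linear map of Frobenius norm at most $1$. Such a map has at most $16/\epsilon^2$ singular values above $\epsilon/4$. So $\Gamma$ contains an $\epsilon$-net, in Frobenius norm, whose size is bounded in terms of $\epsilon$ alone.

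Draw $n_0$ independent copies $M^{(1)},\dots,M^{(n_0)}$ of $M$. At each net point, apply Chebyshev's inequality to the averages of $YM$ and $|Y|$. For large enough constants $n_0$ and $F$, the following then hold with probability at least $0.9$:

- Every element of $\Gamma$ is within $2\epsilon$ of some $\sum_k\gamma_kM^{(k)}$ with $\sum_k|\gamma_k|\le2$.
- Every $M^{(k)}$ has Frobenius norm at most $F$, by Markov's inequality.

Apply Lemma A.3 to each $M^{(k)}$, and let $W$ be the sum of the resulting subspaces.

**Finding a good vertex.** Let $x,x'\in\mathcal X$ and $\Delta:=\bar x-\bar x'$. By symmetry and telescoping, $f_r(x)-f_r(x')$ is a sum of $r$ terms $\mathsf A(\Delta,\bar x^2,\dots,\bar x^r)$ with each $x^j\in\{x,x'\}$. Consequently,

$$|f_r(x)-f_r(x')|\le4r\epsilon+4rF\|\Pi_W\Delta\|+o(1).$$

Choose a maximal set $\mathcal C$ of vertices whose images $\Pi_W\bar x$ are $(1/\log d)$-separated. A volume argument gives $\log|\mathcal C|\lesssim d^{2\beta}$. Every vertex has a known representative in $\mathcal C$ at which $f_r$ differs by at most $4r\epsilon+o(1)$.

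Use Lemma A.5 to estimate $f_r$ on $\mathcal C$ with $\widetilde{\mathcal O}(d^{r+2\beta})$ plays, and $f_0,\dots,f_{r-1}$ on all vertices with $\mathcal O(d^r)$ plays. This estimates $f$ within $\mathcal O(\epsilon)$ at every vertex, with a constant depending only on $r$. Output the best estimated vertex and rescale $\epsilon$.

The success probability is at least $0.9-o(1)$. The number of plays is $\widetilde{\mathcal O}((dN)^rd^{6\beta})=\mathcal O(d^{2r+\delta}/s_i^r)$. ∎

### A.3 Proof of Theorem 4.3

If $\Lambda=c_1d^{r+1}$, use Theorem 4.2(a). Otherwise, let $i$ and $i'$ attain $P$ and $Q$, with sizes $s$ and $s'$. By (1),

$$\Lambda=c_in=c_{i'}n',\qquad n:=\frac{d^{2r}}{hs^{r-1}}\ge d^r,\qquad n':=\frac{d^{2r}h^r}{s'^{\,2r}}\ge h^r.$$

Since $c_in<c_1d^{r+1}$, we have $s^{r-1}>d^{r-1}/h\ge d^{r-2}\ge h$. Thus $s'\ge s\ge\sqrt d$, both sets are modular, and $q_{\max}:=\lceil h^{1/(r-1)}\rceil\le s$.

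In the partition for $i$, each block meets some cell in at least $p/N\ge s/(4r^2)$ coordinates. So one *small* control set, of cost at most $c_i$, contains sets $U_j\subseteq V_j$ of a common size $b=\Theta(s)$. Likewise, one *large* control set, of cost at most $c_{i'}$, contains sets $U'_j\subseteq V_j$ of a common size $b'=\Theta(s')$.

We use two operations, each consisting of some number $n_0$ of plays. Controlled coordinates that are not mentioned are set to $0$.

- **Gradient in block $l$.** Play the small set with given values $z^j$ on $U_j$ for $j\ne l$, and draw its coordinates in $V_l$ from their distributions $\mathcal P_\ell$. The average of $p^ry\,x_{V_l}/(av)$ estimates $w_{V_l}\prod_{j\ne l}\langle w,z^j\rangle$.
- **Value.** Play the large set with given values $x^j$ on $U'_j$. The average of $p^ry/a$ estimates $\prod_j\langle w,x^j\rangle$.

Both estimates are unbiased. By Lemma A.4, their errors have level $\widetilde{\mathcal O}(d^r/\sqrt{n_0})$.

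Put $\chi:=d^{\delta/2}$. We maintain an integer $q\le q_{\max}$ and vectors $z^j\in[-1,1]^{U_j}$ such that

$$\langle w,z^j\rangle^2\gtrsim sq\qquad\text{for all }j. \tag{7}$$

Random signs satisfy $\langle w,z^j\rangle^2\ge b/\log d$ with probability $1-o(1)$, because every atom of a sum of $b$ random signs has mass $\mathcal O(b^{-1/2})$. This gives (7) with $q=1$.

Each stage below either finishes or replaces $q$ by $q':=\min\{\lceil q\sqrt\chi\rceil,q_{\max}\}$. It uses $\mathcal O(\chi n)$ small plays and $\mathcal O(\chi n')$ large plays. There are $\mathcal O(1)$ stages, so the hidden logarithmic factors remain polylogarithmic and the total cost is $\mathcal O(\chi\Lambda)$.

**Step 1: Form large partial queries.** For each $l$, estimate the gradient in block $l$ using $\lceil\chi n\rceil$ plays. The result is $g=\lambda w_{V_l}+\eta$, where by (7) the level $\varsigma$ of $\eta$ satisfies

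$$\lambda^2/\varsigma^2\gtrsim\chi q^{r-1}/h.$$

If $q=q_{\max}$, the signs of $g$ equal $\pm w_{V_l}$. A maximizer is then among $2^r$ known vertices, whose values are $\pm a$. Lemma A.5 finds one with $\widetilde{\mathcal O}(d^r)$ small plays, and we stop.

Otherwise $q^{r-1}\le h$. Set $x^l:=g_{U'_l}/\|g_{U'_l}\|_\infty$. We have $|\langle w,g\rangle_{U'_l}-\lambda b'|\le\varsigma\sqrt{b'}$, which is $o(|\lambda|b')$ because $s'\ge h$. Also $\|g\|_\infty\le|\lambda|+\varsigma$. Hence

$$\langle w,x^l\rangle^2\gtrsim s'^{\,2}q^{r-1}/h. \tag{8}$$

Steps 2–4 improve $z^1$. The other blocks are treated in the same way, with the indices shifted cyclically and the old vectors $z^j$ as inputs.

**Step 2: Try new small partial queries.** Draw independent sign vectors $\zeta_1,\dots,\zeta_{q'}$ on $U_1$, and put $t_k:=\langle w,\zeta_k\rangle$. Then $\max_k|t_k|\lesssim\sqrt s$. Since $q'\to\infty$, Chebyshev's inequality gives $\sum_kt_k^2\ge q'b/2$ with probability $1-o(1)$.

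For each $k$, estimate the gradient in block $2$ at $\zeta_k,z^3,\dots,z^r$ using $\lceil\chi n/q'\rceil$ plays. Its restriction to $U'_2$ is

$$g_k=\theta t_kw_{U'_2}+\eta_k,\qquad\theta:=\prod_{j\ge3}\langle w,z^j\rangle.$$

The errors have a level $\varsigma'$ with $\varsigma'^{\,2}\lesssim q'hs^{r-1}/\chi$. Using (7), $r\ge3$, and $q'\le2q\sqrt\chi$, we obtain

$$\frac{\varsigma'^{\,2}}{\theta^2}\lesssim\frac{q'hs}{\chi q^{r-2}}\lesssim\frac{hs}{\sqrt\chi},\qquad G:=\max_k\|g_k\|_\infty\lesssim|\theta|\sqrt{hs}. \tag{9}$$

**Step 3: Score them with the large set.** For each $k$, estimate the value at $x^1,\ g_k/G,\ x^3,\dots,x^r$ using $\lceil\chi n'/q'\rceil$ plays. Call the estimate $\hat t_k$ and its error $\eta'_k$. Then $\hat t_k=\gamma(t_k+e_k+e'_k)$, where

$$\gamma:=\frac{\theta b'}G\prod_{j\ne2}\langle w,x^j\rangle,\qquad e_k:=\frac{\langle w,\eta_k\rangle}{\theta b'},\qquad e'_k:=\frac{\eta'_k}\gamma.$$

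By (8) and (9), $\gamma^2\gtrsim qs'^{\,2r}/(h^rs)$.

Within each of Steps 2 and 3, the plays are independent given the earlier history, which includes the $\zeta_k$. Lemma A.4 therefore applies to linear combinations over $k$. The squared levels of the vectors $(e_k)_k$ and $(e'_k)_k$ are, respectively,

$$\lesssim\frac{\varsigma'^{\,2}}{\theta^2b'}\lesssim\frac s{\sqrt\chi}\qquad\text{and}\qquad\lesssim\frac{q's'^{\,2r}}{\chi h^r\gamma^2}\lesssim\frac s{\sqrt\chi}. \tag{10}$$

**Step 4: Combine the scores.** Let $z:=\sum_k\hat t_k\zeta_k$. By (10),

$$\langle w,z\rangle/\gamma=\sum_kt_k^2+\sum_kt_k(e_k+e'_k)\ge q'b/2-\widetilde{\mathcal O}(q's\chi^{-1/4})\gtrsim q's.$$

For each $\ell\in U_1$, the sum $\sum_kt_k\zeta_{k,\ell}$ equals $q'w_\ell$ plus a sum of $q'(b-1)$ independent signs. By (10), $|\sum_k(e_k+e'_k)\zeta_{k,\ell}|\lesssim\sqrt{q's}$. Since $q'\le s$, these bounds give $\|z\|_\infty\lesssim|\gamma|\sqrt{q's}$.

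Thus $z/\|z\|_\infty$ satisfies (7) with $q'$ in place of $q$. This completes the stage, and the whole procedure succeeds with probability $1-o(1)$. ∎

### A.4 Other Lemmas

**Lemma A.4** ([20, Lemma 2.7.7 and Theorem 2.8.2]). *The sub-exponential norm of a product of two random variables is at most the product of their sub-Gaussian norms. If $Y_1,\dots,Y_n$ are independent and centered, with sub-exponential norms at most $K$, then for $\theta\in\mathbb R^n$ and $t\ge1$,*

$$\Pr\Big(\Big|\sum_k\theta_kY_k\Big|>tK\|\theta\|\Big)\le2e^{-ct},$$

*where $c>0$ is an absolute constant.*

We use this with $t=\log^2d$.

**Lemma A.5.** *Let $\mathcal C\subseteq\mathcal X$ be finite and $0\le j\le r$. Using any one control set, $\mathcal O(d^j\log(d|\mathcal C|))$ plays suffice to estimate $f_j$ within $\epsilon$ on all of $\mathcal C$ with probability at least $1-1/d$.*

*Proof.* Draw the controlled variables from their distributions $\mathcal P_\ell$ as well, and call the resulting query $X$. The monomials $X_S$ are orthogonal, with $\mathbb EX_S^2=v^{|S|}$. Hence $y\,v^{-j}\sum_{|S|=j}x_SX_S$ is an unbiased estimate of $f_j(x)$. Since $\mathbb E[y^2\mid X]\le2$, its second moment is at most $2(d/v)^j$.

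By Chebyshev's inequality, an average of $\lceil8(d/v)^j/\epsilon^2\rceil$ copies is within $\epsilon$ with probability at least $3/4$. Take the median of $\mathcal O(\log(d|\mathcal C|))$ independent averages, and apply Hoeffding's inequality and a union bound over $\mathcal C$. ∎

## B Limitations

For polynomial-size modular collections with general costs, we only locate $C^*(\mathcal F,\epsilon)$, up to $d^{o(1)}$, between $\Lambda$ and $\min_ic_i\min\{d^{r+1},d^{2r}/s_i^r\}$. Theorem 4.3 uses the known block structure of $\mathcal F_\times$, and we do not prove that its alternation between sizes is necessary. Theorem 4.1(a) weakens when $m$ is exponentially large, although part (b) does not. The dependence on $\epsilon$, $r$ and $v$ is not optimized. For the squared exponential kernel, only the lower bound is proved.
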